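# The Corrective Weighted Violations Perceptron Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce the *Corrective Weighted Violations Perceptron (CWVP)*, a training algorithm for structured prediction. Like the SWVP algorithm of Dror and Reichart (2016), it learns from weighted sums of mixed assignments, one training example at a time. On data with radius $R$ and margin $\delta$, SWVP makes at most $(R/\delta)^2$ updates. For $n$ examples with $N$ mixed assignments in total, we reduce this bound, deterministically, to
$$O\Big(\min\big\{(R/\delta)^2,\ (nR\log N/\delta)^{2/3}\big\}\Big).$$
A lower bound shows that this rate, including the logarithm, is optimal for deterministic learners. It saves a factor of $n^{1/3}$ over the best known algorithms for linear separation. A randomized variant attains the same number of updates with only $O((R\log N/\delta)^{2/3})$ passes over the data.

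## 1 Introduction

The structured perceptron (Collins, 2002) inherits the guarantee of Novikoff (1962): on separable data it stops after $(R/\delta)^2$ updates. Dror and Reichart (2016) extended this guarantee to SWVP, whose updates are weighted sums over labels that mix the gold and the predicted structure. Their theorem measures $R$ and $\delta$ on these mixed labels only, but its rate is still quadratic, whichever admissible weights are used.

A better choice of weights alone cannot change this. For instance, three examples in the plane already force SWVP to make $\Omega((R/\delta)^2)$ updates (Observation 1). Faster algorithms for linear separation exist, but each of their steps forms a weighted sum over the entire training set, and so costs $n$ updates.

In this work we determine how many single-example updates are needed. CWVP (Section 3) chooses weights that satisfy the SWVP selection conditions for all past parameter vectors at once. It keeps these weights stable over time, and it spends each update on one example that is sufficiently violated.

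In Section 4 we prove the new convergence bound and a matching lower bound. In Section 5 we give a sampled variant that also economizes on passes. The paper is theoretical, and its bounds count updates and passes rather than running time.

## 2 The Structured Weighted Violations Perceptron

Let $D=\{x^i,y^i\}_{i=1}^n$ be a training set with finite label sets $\mathcal Y(x^i)$, labels of length $L_{x^i}$ and features $\phi(x,y)\in\mathbb R^d$. Write $\Delta\phi(x,y,z)=\phi(x,y)-\phi(x,z)$. Each example has a family $JJ_{x^i}$ of subsets of $[L_{x^i}]$. The *mixed assignment* (MA) $m^J(z,y)$ agrees with $z$ on $J$ and with $y$ elsewhere. Let
$$\mathcal M_i=\{m^J(z,y^i): z\in\mathcal Y(x^i),\ J\in JJ_{x^i}\}\setminus\{y^i\}.$$
Let $\mathcal M$ be the disjoint union of these sets, and let $N=|\mathcal M|$.

We make the assumptions of Dror and Reichart (2016), writing $R,\delta$ for their $R^{JJ},\delta^{JJ}$. Put $a_m=\Delta\phi(x^i,y^i,m)/R$ for $m\in\mathcal M_i$, and $\rho=\delta/R$. The assumptions say that, for some unit vector $u$,
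$$\|a_m\|\le1\quad\text{and}\quad u\cdot a_m\ge\rho>0\qquad\text{for all }m\in\mathcal M .$$
A *separator* is a vector $w$ with $w\cdot a_m>0$ for all $m$. If $[L_x]\in JJ_x$ for every example, a separator labels the whole training set correctly.

SWVP repeatedly adds to $w$ a sum $\sum_m\gamma(m)a_m$ over MAs of one example. The weights must obey two *selection conditions*: (1) $\gamma$ is a probability vector, and (2) $w\cdot\sum_m\gamma(m)a_m\le0$. The second generalizes the violations of Huang et al. (2012). Theorem 1 of Dror and Reichart states that, starting from $w=0$, at most $\rho^{-2}$ such updates occur. This is tight for SWVP even when $n$ is constant (proof in Appendix A).

**Observation 1.** For arbitrarily small $\rho$, there are three examples on which SWVP makes at least $\rho^{-2}/4$ updates under every admissible weighting.

To compare different algorithms we fix what is counted.

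**Definition 1.** A *learner* accesses the features through two operations.

- An **update** on example $i$ with weights $\gamma$ returns $\sum_{m\in\mathcal M_i}\gamma(m)a_m$.
- A **scoring call** on example $i$ with a vector $w$ returns $(w\cdot a_m)_{m\in\mathcal M_i}$.

A **pass** consists of $n$ scoring calls.

For $n=1$ this is the two-sided matrix-vector model of Kornowski and Shamir (2024). In that model, accelerated perceptrons use $O(\sqrt{\log N}/\rho)$ products (Soheili and Peña, 2012; Wang et al., 2022). Karmarkar et al. (2026a,b) reduced this to $\tilde O(\rho^{-2/3})$, which is optimal for deterministic algorithms up to logarithms (Kornowski and Shamir, 2024). Wu and Fang (2026) give a randomized lower bound for the associated matrix games. Acceleration has also been used for regularized structured losses (Zhang et al., 2010; Pillutla et al., 2019).

One product with the full data matrix costs $n$ updates, which gives the following comparison. Carmon et al. (2019) sample rows and columns, so we list the natural counterpart of their rate for sampling examples.

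| Method | Updates, up to logarithms | At $n=1/\rho$ |
|---|---|---|
| SWVP | $\rho^{-2}$ | $\rho^{-2}$ |
| Accelerated perceptrons | $n/\rho$ | $\rho^{-2}$ |
| Karmarkar et al. (2026a,b) | $n\rho^{-2/3}$ | $\rho^{-5/3}$ |
| Variance reduction (cf. Carmon et al., 2019) | $n+\sqrt n/\rho$ | $\rho^{-3/2}$ |
| **This paper** | $\min\{\rho^{-2},(n/\rho)^{2/3}\}$ | $\rho^{-4/3}$ |

## 3 The Corrective Weighted Violations Perceptron (CWVP)

### 3.1 Basic Concepts

**Corrective Weights.** Our algorithms maintain nested compact convex sets $\Gamma_1\supseteq\Gamma_2\supseteq\cdots$ of probability vectors on $\mathcal M$.

**Definition 2.** Let $\nu_0\equiv1/N$. While $\Gamma_t\neq\emptyset$, the function **SetGamma** computes
$$\gamma_t=\arg\min_{\gamma\in\Gamma_t}\sum_m\gamma(m)\ln\big(\gamma(m)\,\nu_{t-1}(m)\big),\qquad \nu_t(m)=\max\{\nu_{t-1}(m),\gamma_t(m)\}.$$
We denote the minimum value by $\Phi_t$.

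Entropy projection onto all past constraints comes from totally corrective boosting (Warmuth et al., 2006). We add the factor $\nu_{t-1}$, which penalizes an MA for having received a large weight before.

**Snapshots.** Fix a period $\ell$ and let $\gamma_0=0$. The *snapshot* at time $t$ is $\bar\gamma_t=\gamma_{j\ell}$, where $j\ell<t\le(j+1)\ell$. The *drift* of example $i$ and the total drift are
$$h_{t,i}=\sum_{m\in\mathcal M_i}\Big(\sqrt{\gamma_t(m)}-\sqrt{\bar\gamma_t(m)}\Big)^2,\qquad H_t=\sum_ih_{t,i}.$$
We also write
$$\pi_{t,i}=\sum_{m\in\mathcal M_i}\gamma_t(m),\qquad f_{t,i}=\sum_{m\in\mathcal M_i}\gamma_t(m)a_m,\qquad \bar f_{t,i}=\sum_{m\in\mathcal M_i}\bar\gamma_t(m)a_m,$$
and $\xi_{t,i}=f_{t,i}-\bar f_{t,i}$. Obtaining one vector $f_{t,i}$ costs one update.

### 3.2 Algorithm

The parameter vector of CWVP is the mean of a log-concave density, as in Bayes point and center-of-gravity methods (Herbrich et al., 2001; Gilad-Bachrach et al., 2004).

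> **Algorithm 1: CWVP with scale $\tau>0$**
>
> Set $\ell=25n$, and let $p_1$ be the density of $\mathcal N(0,\tau^2I)$. For $t=1,2,\dots$:
>
> 1. Let $w_t$ be the mean of $p_t$, and score it on all examples.
> 2. Let $\Gamma_t$ consist of the probability vectors $\gamma$ with $w_s\cdot\sum_m\gamma(m)a_m\le0$ for all $s\le t$. If $\Gamma_t=\emptyset$, return a convex combination of $w_1,\dots,w_t$ that is a separator.
> 3. Compute $\gamma_t$ by SetGamma. Let $\mu_{t,i}=\frac1{2n}+\frac{h_{t,i}}{2H_t}$, with $0/0=0$.
> 4. Let $i_t$ be the first $i$ with $\sum_{m\in\mathcal M_i}\gamma_t(m)(1-w_t\cdot a_m)\ge\mu_{t,i}$.
> 5. Obtain $f_{t,i_t}$ by **one update**, and set $p_{t+1}\propto p_te^{-\psi_t}$, where
> $$\psi_t(w)=\max\{0,\ \pi_{t,i_t}-w\cdot f_{t,i_t}\}/\mu_{t,i_t}.$$

Lines 2–4 need only stored scores. If $\Gamma_t$ is empty, then $\min_\gamma\max_{s\le t}w_s\cdot\sum_m\gamma(m)a_m>0$, so the minimax theorem supplies the combination in line 2. The index in line 4 exists because the left sides sum to at least 1 and the right sides sum to at most 1.

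## 4 Theory

Throughout, let
$$\Lambda=2+2\ln N,\qquad B_n=\min\{\rho^{-2},\ (n\Lambda/\rho)^{2/3}\}.$$
We first show that the weights are stable, whatever the nested sets are. We then derive the convergence bound and show that it is optimal.

**Lemma 1 (stability).** Suppose SetGamma produces $\gamma_1,\dots,\gamma_T$. Then:

- (a) $-2\ln N\le\Phi_t\le0$, and $\|\sqrt{\gamma_t}-\sqrt{\gamma_s}\|^2\le\Phi_t-\Phi_s$ for $1\le s\le t\le T$.
- (b) $\sum_m\nu_T(m)\le\Lambda$.
- (c) $\sum_{t\le T}H_t\le\ell\Lambda$ and $\sum_{1\le j\le T/\ell}H_{j\ell}\le\Lambda$.

*Proof.* The range of $\Phi_t$ follows from $1/N\le\nu_{t-1}\le1$ and the bounds on entropy.

We use the following inequality of Csiszár (1975). If $\gamma^*$ minimizes $\mathrm{KL}(\cdot\|\omega)$ over a closed convex set of distributions, then every $\gamma$ in the set satisfies $\mathrm{KL}(\gamma\|\omega)\ge\mathrm{KL}(\gamma\|\gamma^*)+\mathrm{KL}(\gamma^*\|\omega)$. Up to an additive constant, the objective at time $s$ has this form with $\omega\propto1/\nu_{s-1}$. Since $\gamma_t\in\Gamma_s$,
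$$\Phi_t-\Phi_s\ge\mathrm{KL}(\gamma_t\|\gamma_s)+\sum_m\gamma_t(m)\ln\frac{\nu_{t-1}(m)}{\nu_{s-1}(m)}.\tag{1}$$
The last sum is nonnegative, and $\mathrm{KL}(\gamma_t\|\gamma_s)\ge\|\sqrt{\gamma_t}-\sqrt{\gamma_s}\|^2$. This proves (a).

For (b), take $t=s+1$ and $\beta=\gamma_s\nu_{s-1}/\nu_s$. The right side of (1) equals
$$\sum_m\gamma_{s+1}\ln\frac{\gamma_{s+1}}{\beta}\ \ge\ 1-\sum_m\beta\ =\ \sum_m\frac{\gamma_s}{\nu_s}(\nu_s-\nu_{s-1})\ =\ \sum_m(\nu_s-\nu_{s-1}).$$
The last equality holds because $\nu_s=\gamma_s$ wherever $\nu_s\ne\nu_{s-1}$. Summing over $s<T$ gives $\sum_m\nu_{T-1}\le1+2\ln N$. Finally, $\nu_T\le\nu_{T-1}+\gamma_T$.

For (c), note that $H_t=1$ when $t\le\ell$. When $j\ge1$ and $j\ell<t\le(j+1)\ell$, part (a) gives $H_t\le\Phi_{\min\{(j+1)\ell,T\}}-\Phi_{j\ell}$. The maxima of $H_t$ over the periods therefore sum to at most $1+2\ln N$. Both claims follow. ∎

Let $A$ be the matrix with rows $\sqrt{\nu_T(m)}\,a_m$. By Lemma 1(b),
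$$\|A\|_F^2\le\Lambda.\tag{2}$$
Karmarkar et al. (2026a) also combine a Frobenius bound on reweighted data with control of the movement of the weights. Here the factor $\nu$ makes one reweighting valid for the whole run.

For positive semidefinite $X$ write $\operatorname{ld}(X)=\ln\det(I+X)$. This function is monotone and subadditive on positive semidefinite matrices.

**Lemma 2.** For any finite list of times $t_j\le T$, examples $i_j$ and reals $c_j$,
$$\operatorname{ld}\Big(\sum_jc_j^2\,\xi_{t_j,i_j}\xi_{t_j,i_j}^\top\Big)\le2\sqrt{\Lambda\sum_jc_j^2h_{t_j,i_j}}.$$

*Proof.* We have $\xi_{t,i}=A^\top\eta_{t,i}$, where $\eta_{t,i}=(\gamma_t-\bar\gamma_t)/\sqrt{\nu_T}$ on $\mathcal M_i$ and is zero elsewhere. Since $\sqrt{\gamma_t}+\sqrt{\bar\gamma_t}\le2\sqrt{\nu_T}$, we get $\|\eta_{t,i}\|^2\le4h_{t,i}$.

Let $Z$ have columns $c_j\eta_{t_j,i_j}$. As $\ln(1+\sigma^2)\le\sigma$ for $\sigma\ge0$, the left side is at most the sum of the singular values of $A^\top Z$. That sum is at most $\|A\|_F\|Z\|_F$. ∎

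### 4.1 Convergence for Linearly Separable Data

**Theorem 1.** Let $D$ be separable with respect to $JJ$, with margin $\delta$ and radius $R$.

- (a) For every $\tau>0$, CWVP returns a separator after at most $\dfrac{6}{\rho^2\tau^2}+256\,\tau n\Lambda$ updates.
- (b) There is a deterministic learner that, given $R$ but not $\delta$, returns a separator after at most
$$\min\Big\{2\Big(\frac R\delta\Big)^2,\ \ 2100\Big(\frac{n\Lambda R}{\delta}\Big)^{2/3}\Big\}=O(B_n)$$
updates.

*Proof.* Suppose CWVP makes at least $T$ updates. Write $f_t,\bar f_t,\xi_t,\pi_t,\mu_t,h_t$ for the quantities of the chosen example $i_t$. We estimate from above and from below
$$W=\mathbb E_{w\sim p_1}\exp\Big(-\sum_{t\le T}\psi_t(w)\Big)=\prod_{t\le T}\mathbb E_{w\sim p_t}e^{-\psi_t(w)}.$$

**Upper estimate.** Each $p_t$ is log-concave. A log-concave density gives mass at least $1/e$ to every closed halfspace containing its mean (Lovász and Vempala, 2007, Lemma 5.12). By line 4, $\psi_t\ge1$ on $\{w:w\cdot f_t\le w_t\cdot f_t\}$, and $\psi_t\ge0$ everywhere. Each factor of $W$ is thus at most $1-e^{-1}(1-e^{-1})\le e^{-1/4}$, so $W\le e^{-T/4}$.

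**Lower estimate.** Let $w^*=u/\rho$, so that $w^*\cdot f_t\ge\pi_t$. Using $|y|\le\frac1{16}+4y^2$,
$$\sum_t\psi_t(w)\le\sum_t\frac{|(w-w^*)\cdot f_t|}{\mu_t}\le\frac T{16}+\frac12(w-w^*)^\top G(w-w^*),\qquad G=8\sum_t\frac{f_tf_t^\top}{\mu_t^2}.$$
Evaluating the Gaussian integral gives
$$W\ge e^{-T/16}\det(I+\tau^2G)^{-1/2}\exp\Big(-\tfrac12w^{*\top}G(I+\tau^2G)^{-1}w^*\Big).$$
Since $G(I+\tau^2G)^{-1}\preceq\tau^{-2}I$, the two estimates yield
$$\frac38T\le\frac1{\rho^2\tau^2}+\operatorname{ld}(\tau^2G).\tag{3}$$

Log-determinants of this kind appear in second-order and Bayesian online learning (Cesa-Bianchi et al., 2005; Kakade and Ng, 2005). We use stability to bound ours without reference to the dimension. From $f_t=\xi_t+\bar f_t$ and $\mu_t\ge1/(2n)$ we get $\tau^2G\preceq X+Y$, where
$$X=16\tau^2\sum_t\frac{\xi_t\xi_t^\top}{\mu_t^2},\qquad Y=64\tau^2n^2\sum_t\bar f_t\bar f_t^\top.$$

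**The drift term.** The AM–GM inequality applied to $\mu_t$ gives $h_t/\mu_t^2\le nH_t$. By Lemmas 2 and 1(c),
$$\operatorname{ld}(X)\le2\sqrt{\Lambda\cdot16\tau^2\cdot n\ell\Lambda}=40\,\tau n\Lambda.\tag{4}$$

**The snapshot term.** Let $r=n\lfloor T/\ell\rfloor\le T/25$. If $r=0$ then $Y=0$, so assume $r>0$. Let $F$ have the $r$ columns $8\tau n\,f_{j\ell,i}$, for $1\le j\le T/\ell$ and $i\in[n]$. This matrix is used only in the analysis.

We have $Y=F\Omega F^\top$, where the diagonal matrix $\Omega$ counts how often each column occurs, so $\operatorname{tr}\Omega\le T$. Hence
$$\begin{aligned}\det(I+Y)&\le\det\big(I+F(I+\Omega)F^\top\big)\\&=\det(I+\Omega)\det\big((I+\Omega)^{-1}+F^\top F\big)\\&\le(1+T/r)^r\det(I+F^\top F).\end{aligned}$$

Let $E$ be the $r\times r$ matrix that subtracts column $(j-1,i)$ from column $(j,i)$ for every $j\ge2$. Then $\det E=1$, its operator norm is at most 2, and $FE/2$ has columns $4\tau n\,\xi_{j\ell,i}$. By Lemmas 2 and 1(c),
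$$\begin{aligned}\det(I+F^\top F)&=\det\big(E^\top E+(FE)^\top FE\big)\\&\le4^r\det\big(I+(FE/2)^\top(FE/2)\big)\le4^re^{8\tau n\Lambda}.\end{aligned}$$
The function $r\ln(4+4T/r)$ increases with $r$, so it is at most $\frac{T}{25}\ln104\le\frac3{16}T$. Therefore
$$\operatorname{ld}(Y)\le\frac3{16}T+8\,\tau n\Lambda.\tag{5}$$

Substituting (4) and (5) into (3) gives $\frac3{16}T\le(\rho\tau)^{-2}+48\tau n\Lambda$, which proves (a).

**Removing the scale.** For (b), run two processes, alternating their updates and starting with the first, until one of them finds a separator.

- The first is SWVP with all weight on one violating MA. It needs at most $\rho^{-2}$ updates.
- The second runs CWVP afresh for $\tau=1,2,4,\dots$, allowing $262\,\tau n\Lambda$ updates to each run.

The total is at most $2\rho^{-2}$. If $\rho^{-2}\le n\Lambda$, this is also at most $2(n\Lambda/\rho)^{2/3}$.

Otherwise $\tau^*=(n\Lambda\rho^2)^{-1/3}>1$. By (a), any run with $\tau\ge\tau^*$ succeeds, and the first such run has $\tau<2\tau^*$. The second process then needs at most $1048\,\tau^*n\Lambda=1048(n\Lambda/\rho)^{2/3}$ updates. The total is at most twice this number plus one. ∎

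### 4.2 Convergence Properties

**Property 1 (fewer updates).** The ratio of $\rho^{-2}$ to $(n\Lambda/\rho)^{2/3}$ is $(\rho^{-2}/n\Lambda)^{2/3}$. The gain over SWVP therefore grows polynomially once $\rho^{-2}$ exceeds $n\Lambda$. We have not optimized the constants.

**Property 2 (structure).** Suppose labels have length $L$ over an alphabet $D_Y$. For single-difference MAs, $N\le nL|D_Y|$. For any $JJ$, $\ln N\le\ln n+L\ln|D_Y|$. A small $JJ$ thus improves the bound through $\Lambda$, as well as through $R$ and $\delta$.

**Property 3 (access and computation).** CWVP makes one pass per update, plus a final pass, as SWVP does in the worst case. Each $w_t$ lies in the span of earlier updates, because $p_t$ is a centered Gaussian in the orthogonal directions. Unlike SWVP, CWVP is a batch algorithm that weighs all MAs of an example. Between updates it computes the mean of a log-concave density and solves a convex program in $N$ variables. We assume that both are done exactly.

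### 4.3 A Matching Lower Bound

The next theorem allows arbitrary real weights, arbitrary scored vectors and unlimited computation.

**Theorem 2.** There is a universal $c>0$ such that the following holds. Let $n\ge1$, $0<\rho\le1/3$, $M\ge\max\{n,\rho^{-8}\}$ and $d>S+\rho^{-2}$. For every deterministic learner that makes at most $S$ scoring calls, there is a training set in dimension $d$ with $n$ examples, $M$ single-difference MAs per example and $\delta/R\ge\rho$, on which the learner either fails to return a separator or makes at least $cB_n$ updates.

The proof uses the telescoping matrices of Kornowski and Shamir (2024). We replace their Gaussian vectors by vertices of a polytope, in the manner of Beck and Fiala (1981).

*Proof.* Take binary labels of length $M$, gold label $0^M$ and $\phi(x^i,z)=-\sum_lz_l\,\alpha_{i,l}$. The single-difference MAs then have feature differences $\alpha_{i,l}$, which we are free to choose. Set
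$$\lambda=\tfrac14\log_2M,\qquad n'=\min\Big\{n,\Big\lfloor\frac1{8\rho^2}\Big\rfloor\Big\},$$
$$K=\Big\lfloor\min\Big\{\frac1{8n'\rho^2},\Big(\frac{\lambda^2}{2n'\rho^2}\Big)^{1/3}\Big\}\Big\rfloor,\qquad g=\min\Big\{\frac12,\frac\lambda K\Big\}.$$
Then $n',K\ge1$ and $2n'K/g^2\le\rho^{-2}$. Examples beyond the first $n'$ are copies of example 1, and operations on them count as operations on example 1.

**Construction.** For each of the $n'$ examples, the vectors $\alpha_{i,l}$ are the rows of a matrix
$$\sum_{j=1}^K(v_{j-1}-v_j)e_j^\top,\qquad v_0=g\mathbf 1,\quad v_K=0.$$
Term $j$ is fixed at the $j$th update on that example, whose weights we denote by $q_j\in\mathbb R^M$. The unit vector $e_j$ is chosen orthogonal to all vectors scored so far and to all directions already chosen for any example.

To choose $v_j$ for $1\le j<K$, start from $Z_0=[M]$. Consider the vectors $y\in[0,1]^M$ that are supported on $Z_{j-1}$ and satisfy
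$$g\mathbf 1_{Z_{j-1}}-y\ \perp\ \mathbf 1,q_1,\dots,q_j.$$
They form a polytope containing $g\mathbf 1_{Z_{j-1}}$. Let $y_j$ be a vertex, and put
$$v_j=g\mathbf 1_{Z_{j-1}}-y_j,\qquad Z_j=\{l\in Z_{j-1}:y_j(l)=0\}.$$

Every operation is answered from the terms fixed so far. Later terms do not change these answers: $q_j\perp v_s$ for all $s\ge j$, and later directions are orthogonal to earlier scored vectors. When the learner halts, we fix the remaining terms with $q_j=0$ and with directions that are also orthogonal to its output. The assumption on $d$ leaves room for all these choices.

**Radius and margin.** A row $l\in Z_{j-1}\setminus Z_j$ equals $y_j(l)e_j+(g-y_j(l))e_{j+1}$. A row in $Z_{K-1}$ equals $ge_K$. All rows therefore have norm at most $\sqrt2$. The normalized sum of all $n'K$ directions gives every row the score $g/\sqrt{n'K}\ge\sqrt2\rho$.

**Some rows stay hidden.** The vertex $y_j$ has at most $j+1$ fractional entries and at most $g|Z_{j-1}|$ entries equal to 1. Hence $|Z_j|\ge(1-g)|Z_{j-1}|-(j+1)$. Using $1-g\ge4^{-g}$, $gK\le\lambda$ and $K<M^{1/4}$,
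$$|Z_{K-1}|\ge4^{-\lambda}M-K^2=\sqrt M-K^2>0.$$

If some example receives fewer than $K$ updates, the output is orthogonal to its $e_K$. The rows in $Z_{K-1}$ then score zero, and the output is not a separator. Success thus requires $n'K$ updates.

If $n'<n$, then $n'K\ge1/(16\rho^2)$. If $n'=n$, then
$$n'K\ge\frac12\min\Big\{\frac1{8\rho^2},\Big(\frac{n^2\lambda^2}{2\rho^2}\Big)^{1/3}\Big\},$$
and $\Lambda\le12\lambda$ because $N\le M^2$ and $\lambda\ge3$. In both cases $n'K\ge cB_n$. ∎

## 5 Sampled CWVP

We now use randomization to reduce the number of passes and to avoid computing means. The variant combines snapshots (Johnson and Zhang, 2013) with a form of sampling from the difference (Carmon et al., 2019). It keeps a subspace $V$ whose vectors have known scores on all examples, and subspaces $U_i$ whose vectors have known scores on example $i$. These play the role of the low-rank model of Karmarkar et al. (2026a). We write $P_U$ for orthogonal projection onto $U$.

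> **Algorithm 2: Sampled CWVP with batch size $k\in[n]$ and target $\theta\ge0$**
>
> Set $\ell=\lceil n/k\rceil$ and $V=U_1=\dots=U_n=\{0\}$. For rounds $t=1,2,\dots$:
>
> 1. Let $\Gamma_t$ consist of the probability vectors with $\|P_V\sum_m\gamma(m)a_m\|\le\theta$. If it is empty, return a unit $w\in V$ with $w\cdot a_m>\theta$ for all $m$.
> 2. Compute $\gamma_t$ by SetGamma.
> 3. Draw $i_1,\dots,i_k$ independently with probabilities $h_{t,i}/H_t$. Update on them and form
> $$\hat b_t=\sum_{i=1}^nP_{U_i}f_{t,i}+\frac1k\sum_{j=1}^k\frac{H_t}{h_{t,i_j}}(I-P_{U_{i_j}})f_{t,i_j},$$
> omitting the draws and the second sum if $H_t=0$. Add $\hat b_t$ to $V$ and score it on all examples.
> 4. Let $Q_t=[n]$ if $\ell$ divides $t$, and otherwise let $Q_t$ be a uniformly random $k$-subset of $[n]$. For $i\in Q_t$, obtain $f_{t,i}$, add it to $U_i$ and score it on example $i$.

The set $\Gamma_t$ and the vectors $P_{U_i}f_{t,i}$ are computable from stored scores. The output in line 1 exists by the minimax theorem.

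**Theorem 3.** For $0\le\theta\le\rho/2$, Algorithm 2 returns a separator of margin greater than $\theta R$. In expectation it makes $O(B_1+B_n/k)$ passes and $O(kB_1+B_n)$ updates.

The proof is in Appendix B. Taking $k=\lceil B_n/B_1\rceil$ gives $O(B_n)$ updates and $O(B_1)$ passes simultaneously. Taking $k=\lceil n^{2/3}\rceil$ and $\theta=0$ requires no knowledge of the margin, and gives $O((n\Lambda/\rho)^{2/3})$ updates and $O((\Lambda/\rho)^{2/3})$ passes. The saving in updates over Karmarkar et al. (2026a,b) is thus compatible with their $\tilde O(\rho^{-2/3})$ passes.

## 6 Conclusions

We replaced the quadratic update bound of SWVP by $\min\{(R/\delta)^2,(nR\log N/\delta)^{2/3}\}$. For deterministic learners in high dimension, with polynomially many MAs or more, this rate is optimal up to a universal constant. Theorem 2 does not cover randomized learners. It also remains to implement the weights efficiently when the set of MAs is exponentially large, and to evaluate the algorithms on NLP tasks.

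## A Proof of Observation 1

Take three examples with one MA each and feature differences $(\epsilon,\frac12)$, $(\epsilon,-1)$ and $(\epsilon,1)$, visited in this order, where $0<\epsilon\le1/2$. Then $\delta=\epsilon$ and $R\le\sqrt2$, and condition (1) forces every weight to be 1.

Counting the initial tie as a violation, the first update gives $w=(\epsilon,\frac12)$. After that the second and third examples cause updates alternately, and the first is satisfied whenever it is visited. After $t$ updates $w=(t\epsilon,\pm\frac12)$, and the next of these two examples has score $t\epsilon^2-\frac12$. The process therefore continues until $t\ge1/(2\epsilon^2)\ge\rho^{-2}/4$. ∎

## B Proof of Theorem 3

Let $K$ be the number of completed rounds, truncated at an arbitrary fixed integer, and let $\kappa=\mathbb EK$. These rounds use at most $2K$ passes and at most $2kK+n\lfloor K/\ell\rfloor\le3kK$ updates. By monotone convergence it suffices to show $\kappa=O(B_1+B_n/k)$.

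Sums run over $t\le K$. We write $\mathbb E_t$ for expectation given the history before the draws of round $t$. This history determines whether $t\le K$. Subspaces are taken at the start of the round, and $b_t=\sum_if_{t,i}$.

**Variance.** Let $r_{t,i}=(I-P_{U_i})f_{t,i}$, and let $e_{t,i}$ be its normalization, or zero if it vanishes. Line 4 ensures $\bar f_{t,i}\in U_i$, so $\|r_{t,i}\|=e_{t,i}\cdot\xi_{t,i}$. By Cauchy–Schwarz,
$$\|r_{t,i}\|^2\le2h_{t,i}s_{t,i},\qquad s_{t,i}=\sum_{m\in\mathcal M_i}\big(\gamma_t(m)+\bar\gamma_t(m)\big)(e_{t,i}\cdot a_m)^2.$$
In particular $r_{t,i}=0$ when $h_{t,i}=0$, so $\mathbb E_t\hat b_t=b_t$. Let $S_t=\sum_is_{t,i}$. Since $H_t,S_t\le2$,
$$\sigma_t^2:=\mathbb E_t\|\hat b_t-b_t\|^2\le2H_tS_t/k\le8/k.$$

For fixed $i$, the nonzero vectors $e_{t,i}$ with $i\in Q_t$ are orthonormal. Bessel's inequality and Lemma 1(b) give
$$\sum_t\sum_{i\in Q_t}s_{t,i}\le2\sum_m\nu_K(m)\le2\Lambda.$$
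Each $i$ lies in $Q_t$ with conditional probability at least $k/n$, so $\mathbb E\sum_tS_t\le2n\Lambda/k$. Lemma 1(c) gives $\sum_tH_t\le2n\Lambda/k$. By Cauchy–Schwarz,
$$\Sigma:=\mathbb E\sum_t\sigma_t\le\sqrt{8/k}\,\min\{\kappa,\ n\Lambda/k\}.\tag{6}$$

**Length of the new directions.** Let $z_t=(I-P_V)\hat b_t$, let $v_t$ be its normalization or zero, and let $g_t^2=\mathbb E_t\|z_t\|^2$. The nonzero $v_t$ are orthonormal, and
$$g_t\le\|\mathbb E_tz_t\|+\sigma_t\le\mathbb E_t[v_t\cdot\hat b_t]+\sigma_t\le\mathbb E_t[v_t\cdot b_t]+2\sigma_t.$$

For $t<K$ we have $v_t\cdot b_{t+1}\le\theta$, by the definition of $\Gamma_{t+1}$. As in Lemma 2, with $T=K$, we can write $b_t-b_{t+1}=A^\top\eta_t$ with $\|\eta_t\|^2\le4(\Phi_{t+1}-\Phi_t)$. By (2),
$$\sum_{t<K}v_t\cdot(b_t-b_{t+1})\le\Big(\sum_{t<K}\|Av_t\|^2\Big)^{1/2}\Big(\sum_{t<K}\|\eta_t\|^2\Big)^{1/2}\le2\Lambda.$$
Together with $v_K\cdot b_K\le1\le\Lambda$, this gives
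$$\mathbb E\sum_tg_t\le3\Lambda+\rho\kappa/2+2\Sigma.\tag{7}$$

**Progress.** Let $\beta_t=\mathbb E_t(u\cdot v_t)^2$. Bessel's inequality gives $\mathbb E\sum_t\beta_t\le1$. Also
$$\rho/2\le u\cdot(I-P_V)b_t=\mathbb E_t\big[(u\cdot v_t)\|z_t\|\big]\le g_t\sqrt{\beta_t}.\tag{8}$$
By Hölder's inequality,
$$\kappa(\rho/2)^{2/3}\le\mathbb E\sum_tg_t^{2/3}\beta_t^{1/3}\le\Big(\mathbb E\sum_tg_t\Big)^{2/3}.$$
With (7), either $\kappa<4$ or $\rho\kappa^{3/2}\le12\Lambda+8\Sigma$. By (6),
$$\kappa=O\big((\Lambda/\rho)^{2/3}+B_n/k\big).$$
Finally, $g_t^2\le1+\sigma_t^2\le9$, so (8) gives $\beta_t\ge\rho^2/36$ and hence $\kappa\le36\rho^{-2}$. The last two bounds imply $\kappa=O(B_1+B_n/k)$. ∎
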